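# CERTIFYING MEMORY WITH RETRACE: CRITIC DISAGREEMENT BOUNDS THE VALUE OF HISTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disagreement between value estimates with different trace lengths shows that an agent is missing information. An agent that learns memory by minimising this disagreement needs the converse: agreement should show that its memory is good enough for control. The converse fails for the on-policy λ-discrepancy, and it was left open for the off-policy Retrace discrepancy (Anonymous, 2026).

We prove it for finite-horizon POMDPs whose observations include the time step. Let Δ be the largest start-of-episode Retrace discrepancy over deterministic memoryless behaviour and target policies. Over horizon $H$, a controller with $N$ possible memory trajectories gains at most $8HN\Delta$ over the best memoryless policy. Consequently, in a deterministic POMDP with $n$ initial states, any memory with discrepancy Δ supports a policy within $8Hn\Delta$ of the best history-dependent policy. No observability or mixing assumption is needed. Neither the dependence on $H$ nor that on $N$ can be made sublinear.

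We also determine when the discrepancy vanishes. For almost every pair of policies, evaluated in both orders, it is zero exactly when the agent's state determines the action values of every memoryless policy. Greedy control is then optimal among all history-dependent policies. No on-policy witness is required. Both results fail without the time step.

## 1 INTRODUCTION

An agent in a Partially Observable Markov Decision Process (POMDP) acts on a summary of its history. What matters about this summary is how much return is lost by forgetting the rest. That loss is hard to assess, because it is measured against policies that use information the agent has discarded.

Allen et al. (2024) proposed to train the summary by reducing the λ-*discrepancy*, the difference between two TD(λ) fixed points. Their Parity Check environment shows that this quantity can vanish for every memoryless policy although memory is essential. Anonymous (2026) introduced an off-policy version based on Retrace (Munos et al., 2016). They proved that it is generically nonzero whenever the on-policy discrepancy is nonzero for some policy, and found that it also detects Parity Check. They note that their analysis gives neither a converse nor a general lower bound on the signal. It therefore leaves open whether a small Retrace discrepancy says anything about control.

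Other guarantees rely on different information. Approximate information states bound the loss through prediction errors that must be small after every history (Subramanian et al., 2022). Cohen & Parmentier (2022) bound it using a known model. Markov tests (Shi et al., 2020) and general value discrepancies (Koepernik et al., 2025) predict observable features beyond the task reward, with detection as their goal. Kwon et al. (2024) show that, in latent MDPs with few contexts, agreement of trajectory distributions under memoryless policies extends to history-dependent policies. We use only two critics of the task reward, both defined on the agent's own state.

Our approach rests on the fact that a target policy decides where traces are cut. It can therefore restrict a value comparison to the episodes whose observations lie in a product set. The episodes that drive a controller along one memory trajectory form such a set. We use these comparisons to merge the branches of a controller, two at a time, until it no longer needs memory.

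Our main contributions are:

- We bound the gain from additional memory by the worst-case Retrace discrepancy. The factor is polynomial against all policies in deterministic POMDPs, and against controllers with a bounded number of memory writes in arbitrary POMDPs.
- We show that one random pair of policies, evaluated in both orders, is an exact test of value sufficiency.
- We show that the linear factors, the use of both orders and the time step are each necessary.

## 2 BACKGROUND

We consider a finite POMDP with actions $\mathcal A$, $|\mathcal A|\ge2$, decision times $t=0,\dots,H-1$ and discount $\gamma\in(0,1]$. Rewards satisfy $|r_{t+1}|\le R_{\max}$, and $B=R_{\max}\sum_{t<H}\gamma^t$. Shorter episodes are padded with zero rewards.

### 2.1 Histories, Policies and Memory

The history is $h_t=(\omega_0,a_0,\dots,\omega_t)$. Write $r(h,a)$ and $P(\omega'\mid h,a)$ for the expected reward and the next-observation law. Histories and observations that no policy reaches are discarded.

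Let $\Pi$ be the set of memoryless policies $\pi(a\mid\omega)$. Its fully supported and deterministic members form $\Pi^\circ$ and $\Pi_{\rm det}$. The true values of $\pi$ after a history are $V_\pi(h)$ and $Q_\pi(h,a)$. We write $J$ for expected discounted return, $J_\Pi$ for its maximum over $\Pi$, and $J^\star$ for its maximum over history-dependent policies.

A *controller* $\kappa$ has a finite memory set and a fixed initial memory $m_0$. It draws $(a_t,m_{t+1})$ from a law that depends on $(m_t,\omega_t)$. Let $N(\kappa)$ be the number of sequences $(m_0,\dots,m_{H-1})$ that have positive probability.

The agent may already have a finite memory $\nu$ of its own, deterministic or stochastic. Appending its state to the observation gives another POMDP with the same $J^\star$. We mark quantities of that POMDP with the argument $\nu$. Thus $J^\star-J_\Pi(\nu)$ is the return lost by using $\nu$.

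### 2.2 The Retrace Discrepancy

For behaviour $\mu$, target $\pi$ and $\lambda\in[0,1]$, define

$$c_u=\lambda\min\Big\{1,\frac{\pi(a_u\mid\omega_u)}{\mu(a_u\mid\omega_u)}\Big\},\qquad \delta_u(q)=r_{u+1}+\gamma\sum_b\pi(b\mid\omega_{u+1})q(\omega_{u+1},b)-q(\omega_u,a_u),$$

with zero values at time $H$. The Retrace value $Q^\lambda_{\mu,\pi}$ is the table $q$ that satisfies

$$\mathbb E_\mu\Big[\sum_{u\ge t}\gamma^{u-t}\Big(\prod_{v=t+1}^u c_v\Big)\delta_u(q)\;\Big|\;\omega_t=\omega,\ a_t=a\Big]=0\tag{1}$$

at every pair that $\mu$ visits. We set it to zero at unvisited pairs, as in a zero-initialised table whose unvisited entries are never updated. This convention plays no role when $\mu\in\Pi^\circ$. The Retrace discrepancy of Anonymous (2026) is

$$D^{\lambda_1,\lambda_2}_{\mu,\pi}=\big\|Q^{\lambda_1}_{\mu,\pi}-Q^{\lambda_2}_{\mu,\pi}\big\|_\infty .$$

For $\mu\in\Pi^\circ$, the *effective MDP* has the observations as its states. Its rewards and transitions average $r(h,a)$ and $P(\cdot\mid h,a)$ under $\mu$, conditional on the last observation.

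## 3 METHOD

We first show that a small discrepancy for all policy pairs implies near-optimal control. We then show that one random pair is enough to decide whether the discrepancy vanishes identically.

**Setting.** Observations are *time-stamped*: $\omega_t\in\Omega_t$, and the sets $\Omega_t$ are disjoint. Any agent can arrange this by keeping a step counter. We make no further assumption on the dynamics.

### 3.1 From Critic Agreement to Near-Optimal Control

We use two worst-case summaries:

$$D^\star=\sup_{\mu,\pi\in\Pi^\circ}D^{0,1}_{\mu,\pi},\qquad \Delta=\max_{\mu,\pi\in\Pi_{\rm det}}L_{\mu,\pi},\qquad L_{\mu,\pi}=\mathbb E_\mu\big|Q^1_{\mu,\pi}-Q^0_{\mu,\pi}\big|(\omega_0,a_0).$$

The first uses the original discrepancy unchanged. The second is a replay average at the first step of an episode, so rare observations cannot inflate it. Both are zero for Markov observations. Put $\bar D=\min\{\Delta,4D^\star\}$.

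**Theorem 1 (The discrepancy bounds the value of memory).** *Every controller $\kappa$ satisfies*

$$J(\kappa)\le J_\Pi+8\,(H-1)\,\big(N(\kappa)-1\big)\,\bar D .$$

The proof arranges the memory trajectories in a tree. Suppose two sibling branches have already been replaced by memoryless policies. At the next time step, we let each observation follow whichever policy a critic prefers. Two product sets of episodes then change policy, and the discrepancy bounds the resulting loss. Afterwards, the policy that an episode follows is determined by its latest observation. The two groups are therefore product sets again, and the step can be repeated without their number growing. Appendices A.2 and A.3 give the full argument.

A POMDP is *deterministic* if only its initial state is random (Bonet, 2009). T-maze, Parity Check, Battleship and Minesweeper all have dynamics of this kind.

**Corollary 2 (Polynomial certificates for any learned memory).** *Let $\nu$ be any finite memory.*

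*(a) In a deterministic POMDP with $n$ possible initial states,*

$$J^\star-J_\Pi(\nu)\le 8Hn\,\bar D(\nu).$$

*(b) In any POMDP, a controller with $M$ memory states that changes its memory at most $k$ times per episode satisfies*

$$J(\kappa)-J_\Pi(\nu)\le 8H(HM)^k\,\bar D(\nu).$$

The factors do not depend on the size of $\nu$, the number of actions, the number of observations or the total number of latent states.

The signal can also be measured. Let $\hat L$ be $L_{\mu,\pi}$ with all expectations, including those in (1), replaced by averages over $m$ independent episodes of $\mu$.

**Proposition 3 (Finite-data estimation).** *Let $\mu,\pi\in\Pi_{\rm det}$, and suppose that $\mu$ visits at most $K$ observations at each time. Then*

$$\mathbb E\big|\hat L-L_{\mu,\pi}\big|\le(H+2)B\sqrt{K/m}.$$

Consider a deterministic memory that loses return $\varepsilon$ in a deterministic POMDP. By Corollary 2(a), some pair has $L_{\mu,\pi}\ge\varepsilon/(8Hn)$. Since $K\le n$, this signal is distinguished from zero, with constant confidence, by $O(H^4n^3B^2/\varepsilon^2)$ episodes of $\mu$.

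### 3.2 Detection without an On-Policy Witness

Call the observations *value-sufficient* if, for every $\pi\in\Pi$, the value $Q_\pi(h,a)$ depends on $h$ only through its last observation. This is the $Q^\pi$-irrelevance of Li et al. (2006), applied to histories and memoryless policies. It permits non-Markov observations as long as values are unaffected. Below, "almost every" refers to Lebesgue measure on $\Pi\times\Pi$.

**Theorem 4 (Complete generic detection).** *Fix distinct $\lambda_1,\lambda_2\in[0,1]$.*

*(a) If the observations are value-sufficient, then $D^{\lambda_1,\lambda_2}_{\mu,\pi}=0$ for all $\mu\in\Pi^\circ$ and $\pi\in\Pi$. Every policy that is greedy for the optimal action values of the effective MDP attains $J^\star$.*

*(b) Otherwise, there is a pair $(\omega^\star,a^\star)$ such that $D^{\lambda_1,\lambda_2}_{\mu,\pi}>0$ for almost every $(\mu,\pi)$ with $\pi(a^\star\mid\omega^\star)>\mu(a^\star\mid\omega^\star)$. Hence*

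$$D^{\lambda_1,\lambda_2}_{\mu,\pi}+D^{\lambda_1,\lambda_2}_{\pi,\mu}>0\quad\text{for almost every }(\mu,\pi).$$

*(c) In case (b), for each $\lambda_1$ and all but finitely many $\lambda_2$, the single discrepancy $D^{\lambda_1,\lambda_2}_{\mu,\pi}$ is positive almost everywhere.*

The inequality in (b) says that the importance ratio at $(\omega^\star,a^\star)$ is clipped. At such a pair, a change of behaviour alters the expected trace while the target stays fixed. Differentiating in this direction isolates the error caused by aliasing. Earlier traces then attach a distinct monomial to each history, so errors cannot cancel on an open set. The difficulty is that the behaviour also changes the distribution of histories behind each observation. Appendix B resolves this coupling.

**Corollary 5 (Zeros of the memory objective are optimal).** *Fix a finite memory set $\mathcal M$. Draw one pair of policies on $(\bigcup_t\Omega_t)\times\mathcal M$ from a distribution with a density. Almost surely, the following holds for all deterministic memories $\nu$ on $\mathcal M$ simultaneously:*

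$$D^{\lambda_1,\lambda_2}_{\mu,\pi}(\nu)+D^{\lambda_1,\lambda_2}_{\pi,\mu}(\nu)=0\iff\text{the augmented observations are value-sufficient}.$$

*For each such memory, greedy control as in Theorem 4(a) attains $J^\star$.*

The memory may therefore be chosen after the policies, by minimising their discrepancy.

## 4 EXAMPLES

No analogue of Theorem 1 holds for the on-policy λ-discrepancy. Parity Check is deterministic and time-stamped, with $n=4$ and $J^\star-J_\Pi=\gamma^2$, yet its on-policy discrepancy is always zero (Allen et al., 2024). The following examples, constructed in Appendix C, delimit the off-policy results.

**Proposition 6 (Sharpness).**

*(a) For every $n=2^k$ with $k\ge1$, some deterministic POMDP with $n$ initial states has $J^\star-J_\Pi=\gamma^k$ and $\max\{\Delta,D^\star\}\le2\gamma^k/n$.*

*(b) For the same $n$, some deterministic POMDP has $J^\star-J_\Pi=\gamma^k(1-1/n)$, yet every test using memoryless behaviours needs $n/3$ episodes to distinguish it from a Markov environment with error at most $1/3$.*

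*(c) For every $H\ge2$ and $\gamma=1$, some POMDP has $\Delta\le1/(H-1)$ and a controller with $N(\kappa)=2$ and $J(\kappa)\ge J_\Pi+1/4$.*

*(d) In some POMDP, $D^{0,1}_{\mu,\pi}>0$ on exactly half of $\Pi^\circ\times\Pi^\circ$.*

*(e) Without time stamps, for $\gamma<1$, some deterministic POMDP with four initial states has $J^\star-J_\Pi=\gamma^4$, although all its Retrace values are zero.*

## 5 LIMITATIONS & FUTURE WORK

Theorem 1 takes a worst case over policy pairs. It guarantees a measurable witness, but gives no efficient way to find one. Combination-lock environments rule out efficient exploration in general (Krishnamurthy et al., 2016). For unrestricted policies in stochastic POMDPs, $N(\kappa)$ may be exponential in $H$. Likewise, $n$ may be exponential in the description of a deterministic task. Proposition 6 shows that each of the factors $H$ and $N$ is needed, but not that their product is.

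Theorem 4 concerns exact fixed points and does not bound the signal of a random pair. All our critics are tabular on the agent's state, and we do not prove that gradient descent finds a memory with small discrepancy.

## 6 CONCLUSION

Once the agent knows the time step, agreement between Retrace critics is a certificate for control. The worst-case discrepancy bounds what further memory can gain, with a polynomial factor in deterministic POMDPs. Exact agreement at one random pair of policies, in both orders, implies that greedy control is optimal among all history-dependent policies. The on-policy discrepancy has neither property.

## REFERENCES

C. Allen, A. Kirtland, R. Y. Tao, S. Lobel, D. Scott, N. Petrocelli, O. Gottesman, R. Parr, M. Littman, and G. Konidaris. Mitigating partial observability in sequential decision processes via the lambda discrepancy. *NeurIPS*, 2024.

Anonymous. Retracing the λ-discrepancy: Memory learning from off-policy data. Submitted to ICLR 2027, 2026.

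B. Bonet. Deterministic POMDPs revisited. *UAI*, 2009.

H. S. Chang, R. Givan, and E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14, 2004.

V. Cohen and A. Parmentier. Future memories are not needed for large classes of POMDPs. arXiv:2205.02580, 2022.

P. Koepernik, R. Y. Tao, R. Parr, G. Konidaris, and C. Allen. General value discrepancies mitigate partial observability in reinforcement learning. *Finding the Frame Workshop, RLC*, 2025.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.

L. Li, T. J. Walsh, and M. L. Littman. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.

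R. Munos, T. Stepleton, A. Harutyunyan, and M. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.

C. Shi, R. Wan, R. Song, W. Lu, and L. Leng. Does the Markov decision process fit the data: Testing for the Markov property in sequential decision making. *ICML*, 2020.

J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 23, 2022.

R. S. Sutton, J. Modayil, M. Delp, T. Degris, P. M. Pilarski, A. White, and D. Precup. Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. *AAMAS*, 2011.

## A BOUNDING THE VALUE OF MEMORY

**Relation to prior work.** The pointwise-minimum form of the expected trace comes from Munos et al. (2016). A fully cut trace acts like the termination function of a general value function (Sutton et al., 2011). That a fixed transcript determines a product set is standard in communication complexity (Kushilevitz & Nisan, 1997). Following the better of two policies is the policy switching of Chang et al. (2004). The steps added here are Lemma 7, which controls switching errors by the discrepancy, and Lemma 8, which merges branches using only two product sets at a time.

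### A.1 A recursion on histories

Put $x(\omega,a)=\min\{\mu(a\mid\omega),\pi(a\mid\omega)\}$. Given a table $Q$, let $G(h,a)$ be $Q(\omega_t,a)$ plus the expected residual sum in (1), started from history $h$ and action $a$. Conditioning on the next step gives

$$G(h,a)=r(h,a)+\gamma\sum_{\omega',b}P(\omega'\mid h,a)\Big[\lambda x(\omega',b)\,G(ha\omega',b)+\big(\pi(b\mid\omega')-\lambda x(\omega',b)\big)Q(\omega',b)\Big].\tag{2}$$

At time $H-1$, $G=r$. Since $\mu$ is memoryless, equation (1) reads

$$Q(\omega,a)=\mathbb E_\mu[G(h_t,a)\mid\omega_t=\omega]\tag{3}$$

at visited pairs. These equations determine $G$ and $Q$ uniquely, backwards in time. For fixed $\mu\in\Pi^\circ$, the solution is continuous in $\pi$. Hence $D^{0,1}_{\mu,\pi}\le D^\star$ for boundary targets as well.

If observations are Markov, then $G=Q$ at visited pairs. The terms containing $\lambda$ in (2) cancel, and $\Delta=D^\star=0$.

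### A.2 Value tests on rectangles

A *rectangle* is an event $R=\{\omega_u\in C_u\text{ for all }u\}$, with $C_u\subseteq\Omega_u$. It has *depth* $t$ if $C_u=\Omega_u$ for all $u>t$. For $\beta,\rho\in\Pi_{\rm det}$, define

$$W_t^\beta(R,\rho)=\gamma^t\,\mathbb E_\beta\big[\mathbf 1_R\,V_\rho(h_t)\big],\qquad W_H^\beta=0.$$

For $R$ of depth $t$, this depends on $\beta$ only before time $t$ and on $\rho$ only from time $t$ onwards. Set $\eta=2\bar D=\min\{2\Delta,8D^\star\}$.

**Lemma 7 (Rectangle test).** *Fix $\beta\in\Pi_{\rm det}$ and $1\le t<H$. There are functions $v^\rho:\Omega_t\to\mathbb R$ that do not depend on $R$, and weights $w_R\ge0$ that do not depend on $\rho$, such that*

$$\Big|W_t^\beta(R,\rho)-\sum_{\omega\in C_t}w_R(\omega)v^\rho(\omega)\Big|\le\eta$$

*for every $\rho\in\Pi_{\rm det}$ and every rectangle $R$ of depth $t$.*

*Proof.* We give one construction for each bound and use the better one.

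*The bound $2\Delta$.* Let $\mu$ follow $\beta$ before time $t$ and $\rho$ from time $t$ onwards. Let $\bar P$ be the law of the Markov chain with the same initial distribution and one-step observation transitions as under $\mu$. Give this chain the rewards $\mathbb E_\mu[r_{u+1}\mid\omega_u]$.

Where a deterministic target disagrees with $\mu$, we have $x=0$. The target's action is also unvisited, so its value is zero. By (2) and (3), $Q^1(\omega_0,\mu(\omega_0))$ is therefore the expected return collected before the first disagreement after time 0. The value $Q^0(\omega_0,\mu(\omega_0))$ is the same quantity for the chain.

Let $\pi$ disagree with $\mu$ exactly on the sets $\Omega_u\setminus C_u$, $1\le u\le t$. Let $\pi'$ additionally disagree on all of $\Omega_t$. Define

$$v^\rho(\omega)=Q^0_{\mu,\mu}(\omega,\rho(\omega)),\qquad w_R(\omega)=\gamma^t\bar P(R,\ \omega_t=\omega).$$

The two stopped returns differ only on episodes that pass every test up to time $t$. Thus

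$$\mathbb E_\mu\big[\mathbf 1\{\omega_0\in C_0\}\,(Q^\lambda_{\mu,\pi}-Q^\lambda_{\mu,\pi'})(\omega_0,a_0)\big]=\begin{cases}W_t^\beta(R,\rho),&\lambda=1,\\ \sum_{\omega\in C_t}w_R(\omega)v^\rho(\omega),&\lambda=0.\end{cases}$$

These two numbers differ by at most $L_{\mu,\pi}+L_{\mu,\pi'}\le2\Delta$.

*The bound $8D^\star$.* A subscript $\epsilon$ denotes mixing with the uniform policy, with weight $\epsilon>0$. Choose $\beta'\in\Pi_{\rm det}$ that agrees with $\beta$ at each time $u<t$ exactly on $C_u$. Choose $\rho'\in\Pi_{\rm det}$ that disagrees with $\rho$ at time $t$ exactly on $C_t$. Define two fully supported behaviours and one target:

| | before time $t$ | at time $t$ | after time $t$ |
|---|---|---|---|
| $\mu^+$ | $\beta_\epsilon$ | $\rho_\epsilon$ | $\rho_\epsilon$ |
| $\mu^-$ | $\beta_\epsilon$ | $\rho'_\epsilon$ | $\rho_\epsilon$ |
| $\pi$ | $\beta'$ | $\rho$ | $\rho_\epsilon$ |

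Both behaviours give the same law to $h_t$, and both equal the target after time $t$. At time $t$ we therefore have $G^1_\pm(h,a)=Q_{\rho_\epsilon}(h,a)$ and $Q^1_+=Q^1_-$. Put $v_\epsilon(\omega)=Q^1_\pm(\omega,\rho(\omega))$ for $\omega\in\Omega_t$. This function is bounded by $B$ and does not depend on $R$.

It follows that $|Q^0_+-Q^0_-|\le2D^\star$ at time $t$. At earlier times, $Q^0_+$ and $Q^0_-$ obey the same nonexpansive recursion, so the bound persists. Hence $e=Q^1_+-Q^1_-$ satisfies $|e|\le4D^\star$ at all times before $t$.

Let $g=G^1_+-G^1_-$. At time $t-1$, equation (2) gives $g=f$, where

$$f(h,a)=\gamma\sum_{\omega}P(\omega\mid h,a)\,(x^+-x^-)(\omega,\rho(\omega))\,\big[Q_{\rho_\epsilon}(ha\omega,\rho(\omega))-v_\epsilon(\omega)\big].$$

Before time $t$, $x^+=x^-=x$. At times before $t-1$, equation (2) therefore gives

$$g(h,a)=\gamma\sum_{\omega,b}P(\omega\mid h,a)\big[x(\omega,b)\,g(ha\omega,b)+(\pi(b\mid\omega)-x(\omega,b))\,e(\omega,b)\big].$$

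Extend $f$ to these times by the same recursion with the term in $e$ removed. The weights $x$ and $\pi-x$ are nonnegative and together sum to one over $b$. Backward induction gives $|g-f|\le4D^\star$. At time 0 the history is the observation, so $g=e$ and $|f|\le8D^\star$.

Let $\epsilon\to0$ along a sequence on which $v_\epsilon$ converges, and call the limit $v^\rho$. At times $u<t$, $x(\omega,b)\to\mathbf 1\{\omega\in C_u,\ b=\beta(\omega)\}$. At time $t$, $(x^+-x^-)(\omega,\rho(\omega))\to\mathbf 1\{\omega\in C_t\}$. Averaging $\mathbf 1\{\omega_0\in C_0\}f(\omega_0,\beta(\omega_0))$ over $\omega_0$ yields

$$\big|\gamma^t\,\mathbb E_\beta[\mathbf 1_R\,(V_\rho(h_t)-v^\rho(\omega_t))]\big|\le8D^\star .$$

Take $w_R(\omega)=\gamma^t\Pr_\beta(R,\ \omega_t=\omega)$. □

### A.3 Merging the branches of a controller

**Lemma 8 (Merging two branches).** *Let $1\le t\le H$ and $\beta,\rho^1,\rho^2\in\Pi_{\rm det}$. Let $R^1,R^2$ be disjoint rectangles of depth $t-1$ whose union $R$ is a rectangle. Then some $\rho\in\Pi_{\rm det}$ satisfies*

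$$W_t^\beta(R,\rho)\ge W_t^\beta(R^1,\rho^1)+W_t^\beta(R^2,\rho^2)-4\eta(H-t).$$

*Proof.* We use downward induction on $t$. All terms vanish at $t=H$. For $t<H$, take the functions of Lemma 7 and define

$$S^1=\{\omega\in\Omega_t:v^{\rho^1}(\omega)\ge v^{\rho^2}(\omega)\},\qquad S^2=\Omega_t\setminus S^1 .$$

Each event $R^{ij}=R^i\cap\{\omega_t\in S^j\}$ is a rectangle of depth $t$. For $i\ne j$, two applications of Lemma 7 give

$$W_t^\beta(R^{ij},\rho^j)-W_t^\beta(R^{ij},\rho^i)\ \ge\ \sum_{\omega\in S^j}w_{R^{ij}}(\omega)\big(v^{\rho^j}(\omega)-v^{\rho^i}(\omega)\big)-2\eta\ \ge\ -2\eta .$$

Put $\tilde R^j=R\cap\{\omega_t\in S^j\}$. Since $W$ is additive over disjoint events,

$$\sum_jW_t^\beta(\tilde R^j,\rho^j)\ge\sum_iW_t^\beta(R^i,\rho^i)-4\eta.\tag{4}$$

Let $\tilde\beta$ equal $\beta$ before time $t$ and equal $\rho^j$ on $S^j$. The Bellman equation on histories gives

$$\sum_jW_t^\beta(\tilde R^j,\rho^j)=\gamma^t\,\mathbb E_{\tilde\beta}[\mathbf 1_R\,r_{t+1}]+\sum_jW_{t+1}^{\tilde\beta}(\tilde R^j,\rho^j).\tag{5}$$

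The events $\tilde R^1,\tilde R^2$ are disjoint rectangles of depth $t$ with union $R$. By induction, there is a $\tilde\rho$ for which $W_{t+1}^{\tilde\beta}(R,\tilde\rho)$ is at least the last sum in (5) minus $4\eta(H-t-1)$. Let $\rho$ follow $\tilde\beta$ at time $t$ and $\tilde\rho$ afterwards. Then

$$W_t^\beta(R,\rho)=\gamma^t\,\mathbb E_{\tilde\beta}[\mathbf 1_R\,r_{t+1}]+W_{t+1}^{\tilde\beta}(R,\tilde\rho),$$

and (4) and (5) give the claim. □

*Proof of Theorem 1.* Because of the time stamps, each pair $(m,\omega)$ occurs at most once per episode. Drawing the controller's choices in advance expresses it as a mixture of deterministic controllers, each with at most $N(\kappa)$ memory trajectories. We may therefore assume $a_t=\alpha(m_t,\omega_t)$ and $m_{t+1}=\phi(m_t,\omega_t)$.

The prefixes $g=(m_0,\dots,m_t)$ of positive probability form a tree with $N(\kappa)$ leaves. Let $N_g$ count the leaves at or below $g$. The controller passes through $g$ exactly on the rectangle

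$$R_g=\{\phi(m_u,\omega_u)=m_{u+1}\text{ for all }u<t\}.$$

On this event it acts, up to and including time $t$, as the memoryless policy $\beta^g$ with rules $\alpha(m_u,\cdot)$, $u\le t$. Put $U(g)=\mathbb E_\kappa[\mathbf 1_{R_g}\sum_{u\ge t}\gamma^ur_{u+1}]$. We claim that some $\rho^g\in\Pi_{\rm det}$ satisfies

$$W_t^{\beta^g}(R_g,\rho^g)\ge U(g)-4\eta(H-1)(N_g-1).\tag{6}$$

At a leaf, take $\rho^g=\beta^g$. Otherwise, let $g_1,\dots,g_k$ be the children of $g$, and assume (6) for each. Their rectangles are disjoint and differ only in the factor at time $t$, so every union of them is a rectangle. Together they cover $R_g$ up to a null event under $\beta^g$. Moreover, $\beta^{g_i}$ and $\beta^g$ agree before time $t+1$.

Applying Lemma 8 at time $t+1$, a total of $k-1$ times, gives a $\tilde\rho$ with

$$W_{t+1}^{\beta^g}(R_g,\tilde\rho)\ge\sum_iU(g_i)-4\eta(H-1)\Big[\sum_i(N_{g_i}-1)+k-1\Big].$$

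The bracket equals $N_g-1$. Let $\rho^g$ follow $\beta^g$ at time $t$ and $\tilde\rho$ afterwards. Adding $\gamma^t\mathbb E_{\beta^g}[\mathbf 1_{R_g}r_{t+1}]$ to both sides proves (6). At the root, (6) is the theorem, since $4\eta=8\bar D$. □

*Proof of Corollary 2.* Apply Theorem 1 in the POMDP augmented with $\nu$. For (a), implement a deterministic optimal policy by a controller that stores the environment's past observations and ignores $\nu$. Each initial state produces one memory trajectory, so $N(\kappa)\le n$. For (b), a memory trajectory is specified by the times and values of at most $k$ changes. Hence $N(\kappa)\le(1+(H-1)M)^k\le(HM)^k$. □

### A.4 Estimation from replay

*Proof of Proposition 3.* Write $Q^\lambda(\omega)$ for the value at the action of $\mu$, and $\hat{\mathbb E}$ for the sample average. Let $Y^1$ be the return collected before the first disagreement after time 0. Let

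$$Y^0_t=r_{t+1}+\gamma\,\mathbf 1\{\pi(\omega_{t+1})=\mu(\omega_{t+1})\}\,Q^0(\omega_{t+1}),$$

with the second term omitted at $t=H-1$. These variables are bounded by $B$. They satisfy $\mathbb E[Y^1\mid\omega_0]=Q^1(\omega_0)$ and $\mathbb E[Y^0_t\mid\omega_t]=Q^0(\omega_t)$. For each such variable $Y$, with its time $t$, put

$$\xi(Y)=\sum_\omega\Big|\hat{\mathbb E}\big[\mathbf 1\{\omega_t=\omega\}\,(Y-\mathbb E[Y\mid\omega_t])\big]\Big|.$$

Each inner average has mean zero and variance at most $B^2\Pr_\mu(\omega_t=\omega)/m$. Cauchy–Schwarz gives $\mathbb E\,\xi(Y)\le B\sqrt{K/m}$. The empirical fixed-point equations give

$$\hat{\mathbb E}|\hat Q^1-Q^1|(\omega_0)=\xi(Y^1),\qquad \hat{\mathbb E}|\hat Q^0-Q^0|(\omega_t)\le\xi(Y^0_t)+\hat{\mathbb E}|\hat Q^0-Q^0|(\omega_{t+1}).$$

Hence $\hat L$ differs from $\hat{\mathbb E}|Q^1-Q^0|(\omega_0)$ by at most $(H+1)B\sqrt{K/m}$ in expectation. The latter is an average of variables in $[0,2B]$ with mean $L_{\mu,\pi}$, so its standard deviation is at most $B/\sqrt m$. □

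## B COMPLETE DETECTION BY A GENERIC PAIR

We use the clipping cells of Anonymous (2026, Appendix A.4), now in both policies jointly. A *cell* is a nonempty subset of $\Pi^\circ\times\Pi^\circ$ obtained by fixing a strict sign for every $\pi(a\mid\omega)-\mu(a\mid\omega)$. Cells are open, factor over observations, and cover $\Pi\times\Pi$ up to a null set. By (2) and (3), Retrace values are rational on each cell. The discrepancy therefore vanishes on all of a cell or on a null subset of it.

Each cell has two further properties.

- **(C1)** For every $\mu\in\Pi^\circ$, the cell contains pairs $(\mu,\pi)$ with $\pi$ arbitrarily close to $\mu$. Take $\pi=\mu+\epsilon(\pi^\circ-\mu^\circ)$, where $(\mu^\circ,\pi^\circ)$ is any point of the cell.
- **(C2)** At each observation, $x(\omega,\cdot)$ attains every positive vector with sum below one. To obtain $\pi$, spread the missing mass evenly over the actions where the cell requires $\pi>\mu$. To obtain $\mu$, spread it over the other actions.

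### B.1 Value-sufficient observations

*Proof of Theorem 4(a).* Backward induction in (2) and (3) gives $G(h,a)=Q(\omega,a)=Q_\pi(h,a)$ for every $\lambda$, where $\omega$ is the last observation of $h$. The discrepancy is therefore zero.

Construct $\pi^\star\in\Pi_{\rm det}$ backwards in time, choosing an action that maximises $Q_{\pi^\star}(h,\cdot)$. Sufficiency lets this choice depend on the last observation alone. The table $q(\omega,a)=Q_{\pi^\star}(h,a)$ then satisfies the Bellman optimality equation at every history, so every policy greedy for $q$ attains $J^\star$. Averaging this equation under $\mu$ shows that $q$ is the optimal action-value function of the effective MDP. □

### B.2 Separating histories

Now suppose that sufficiency fails. Let $t$ be the last time at which it fails, at the pair $(\omega^\star,a^\star)$. Then $t\ge1$, because $h_0=\omega_0$. For histories $h$ ending in $\omega^\star$, put

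$$y(h)=Q_\pi(h,a^\star),\qquad \bar y=\mathbb E_\mu[y(h_t)\mid\omega_t=\omega^\star].$$

The induction of Appendix B.1 applies after time $t$. At time $t$ it gives $G(h,a)=Q_\pi(h,a)$, so $Q^\lambda_{\mu,\pi}(\omega^\star,a^\star)=\bar y$. In particular, the values at times $t$ and later depend neither on $\lambda$ nor on the two policies' probabilities at time $t$.

Let $p(h)=\Pr(\omega_0)\prod_{u<t}P(\omega_{u+1}\mid h_u,a_u)>0$. For $z_u\in\mathbb R^{\Omega_u\times\mathcal A}$, define

$$Y(z)=\sum_hp(h)\,y(h)\prod_{u<t}z_u(\omega_u,a_u),\qquad Z(z)=\sum_hp(h)\prod_{u<t}z_u(\omega_u,a_u),$$

where both sums run over histories ending in $\omega^\star$. Then $\bar y=Y(\mu)/Z(\mu)$. Write $\mu_u$ and $x_u$ for the restrictions to time $u$, and $\mathbf e_\sigma$ for a coordinate vector.

**Lemma 9 (No cancellation on a cell).** *There is no cell throughout which*

$$(Y-\bar yZ)(\mu_0,\dots,\mu_{s-1},\mathbf e_\sigma,x_{s+1},\dots,x_{t-1})=0\quad\text{for all }s<t,\ \sigma\in\Omega_s\times\mathcal A.\tag{7}$$

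*Proof.* Suppose there is. For some histories $h,h'$ ending in $\omega^\star$, the difference $y(h)-y(h')$ is a nonzero polynomial in the target's free coordinates after time $t$. We can therefore fix both policies from time $t$ onwards, within the cell, so that $y$ is not constant. We now vary only the earlier probabilities.

Use (C1) to let $\pi\to\mu$ before time $t$, so that $x\to\mu$ there. The polynomials $Y$ and $Z$ are linear in each block $z_s$. In the limit, (7) therefore becomes

$$\partial_\sigma Y(\mu)-\frac{Y(\mu)}{Z(\mu)}\,\partial_\sigma Z(\mu)=0$$

for every coordinate $\sigma$ and every fully supported $\mu$. Thus the gradient of $Y/Z$ vanishes on a connected set, and $\bar y$ is a constant independent of $\mu$.

Now take $s=0$ in (7). By (C2), $(x_1,\dots,x_{t-1})$ ranges over an open set. Since $\bar y$ is constant, $Y-\bar yZ$ is the zero polynomial. Distinct histories contribute distinct monomials, with coefficients $p(h)(y(h)-\bar y)$. Hence $y$ is constant, a contradiction. □

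### B.3 Insufficient observations

*Proof of Theorem 4(b).* Suppose that the discrepancy vanishes throughout a cell with $\pi(a^\star\mid\omega^\star)>\mu(a^\star\mid\omega^\star)$. We derive (7), contradicting Lemma 9.

Some action $b$ has $\mu(b\mid\omega^\star)>\pi(b\mid\omega^\star)$. Move behaviour probability from $b$ to $a^\star$ at unit speed, and denote derivatives by dots. The only entry of $x$ that changes is $x(\omega^\star,a^\star)$. The law of $h_t$ is unchanged, as are all values from time $t$ onwards. Define

$$f_{t-1}(h,a)=P(\omega^\star\mid h,a)\big(y(ha\omega^\star)-\bar y\big),\qquad f_s(h,a)=\sum_{\omega',a'}P(\omega'\mid h,a)\,x(\omega',a')\,f_{s+1}(ha\omega',a').$$

We claim that, at each time $s<t$,

$$\dot G^\lambda=(\gamma\lambda)^{t-s}f_s\ \text{ for }\lambda\in\{\lambda_1,\lambda_2\},\qquad \mathbb E_\mu[f_s(h_s,a)\mid\omega_s=\omega]=0\ \text{ for all }(\omega,a).\tag{8}$$

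The first identity holds at $s=t-1$ by (2). Whenever it holds at time $s$, equation (3) gives

$$\dot Q^\lambda(\omega,a)=(\gamma\lambda)^{t-s}\,\mathbb E_\mu[f_s(h_s,a)\mid\omega_s=\omega].$$

The two critics agree throughout the cell, so their derivatives agree. Since $\lambda_1^{t-s}\ne\lambda_2^{t-s}$, the conditional expectation is zero. Both derivatives $\dot Q^\lambda$ then vanish at time $s$, and (2) gives the first identity at time $s-1$. This proves (8).

Multiplying the second identity in (8) by $\Pr_\mu(\omega_s=\omega)$ gives exactly (7). The discrepancy is thus positive almost everywhere on each such cell. Finally, for almost every $(\mu,\pi)$, either this pair or its reversal lies in such a cell. □

*Proof of Theorem 4(c).* By (2) and (3), $Q^\lambda_{\mu,\pi}$ is a polynomial in $\lambda$ of degree at most $H-1$. Suppose that the discrepancy vanishes throughout one cell for $H$ different values of $\lambda_2$. Then $Q^\lambda_{\mu,\pi}=Q$ is independent of $\lambda$ on that cell. Each power of $\lambda$ in (1) must therefore have a zero coefficient.

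Start (1) at $\sigma\in\Omega_s\times\mathcal A$, $s<t$, and take the coefficient of $\lambda^{t-s}$. We have $\mathbb E[\delta_t(Q)\mid h_t,a_t]=Q_\pi(h_t,a_t)-Q(\omega_t,a_t)$. After removing a positive factor, the coefficient gives

$$\sum_{\tau\in\Omega_t\times\mathcal A}x(\tau)F_\tau=0,$$

where $F_\tau$ is the left side of (7) with $\tau$ in place of $(\omega^\star,a^\star)$. No $F_\tau$ depends on the probabilities at time $t$. By (C2), every $F_\tau$ is zero, contradicting Lemma 9. Each of the finitely many cells thus admits fewer than $H$ exceptional values of $\lambda_2$. □

*Proof of Corollary 5.* There are finitely many deterministic memories on $\mathcal M$. Apply Theorem 4 to each augmented POMDP and take the union of the exceptional null sets. Policy coordinates at unreachable augmented observations play no role. □

## C THE EXAMPLE ENVIRONMENTS

We prove the five parts of Proposition 6. Write $X(\omega)=\sum_ax(\omega,a)$.

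**(a) Parity of $k$ signs.** Independent uniform signs $U_0,\dots,U_{k-1}$ are drawn initially and shown one at a time. A junction $j$ follows, where UP pays $\prod_uU_u$ and DOWN pays its negative. Earlier actions have no effect. Thus $J^\star=\gamma^k$ and $J_\Pi=0$.

By backward induction, $G$ contains the factor $U_0$, which is independent of all later observations. Hence $Q^\lambda=0$ after time 0. At visited initial pairs, (2) gives

$$Q^\lambda(U_0,a)=(\gamma\lambda)^k\,U_0\,\big(x(j,\mathrm{UP})-x(j,\mathrm{DOWN})\big)\prod_{u=1}^{k-1}\frac{X(+_u)-X(-_u)}2,$$

where $\pm_u$ are the two observations at time $u$. This extends the calculation of Anonymous (2026) for $k=2$. The value is zero at $\lambda=0$ and at most $\gamma^k2^{1-k}$ in magnitude at $\lambda=1$.

**(b) Echo.** Keep these observations and label the two actions $\pm1$. Pay 1 at the junction if $a_t=U_{t-1}$ for all $1\le t\le k$, and 0 otherwise. Then $J^\star=\gamma^k$.

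A deterministic memoryless policy succeeds on exactly one sign sequence. Its junction action fixes $U_{k-1}$, its action at $U_{k-1}$ fixes $U_{k-2}$, and so on. Stochastic memoryless policies are mixtures of these, so each succeeds with probability $1/n$.

Removing the reward gives a Markov environment. The two environments can be coupled until the first success, even when the policies are chosen adaptively between episodes. The laws of $m$ episodes are therefore within total variation $m/n$. Error at most $1/3$ in both environments requires $m\ge n/3$.

**(c) A late gamble.** The first observation is $+$ or $-$, with equal probability. An episode starting at $+$ switches to $-$ at a uniformly random time in $\{1,\dots,H-1\}$, and never switches back. Actions matter only at $-$, where the agent chooses SAFE or GAMBLE.

Gambling at $-$ is fatal at time 0, and also immediately after playing SAFE at $-$. A fatal gamble leads to a visible absorbing state and pays nothing. An agent that survives the last step receives 1 if its last action was GAMBLE, and $1/2$ otherwise.

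A controller that remembers the first sign can always gamble after $+$ and always play safe after $-$. It earns $3/4$. A deterministic memoryless policy whose last action at $-$ is SAFE earns at most $1/2$. If that action is GAMBLE, every episode starting at $-$ dies. Hence $J_\Pi\le1/2$.

Now fix $\mu,\pi\in\Pi_{\rm det}$. As in Lemma 7, the two initial values are stopped returns, under the true process and under its Markov chain. Let $s$ be the last time at which $\mu$'s action at $-$ changes from SAFE to GAMBLE. If there is no such time, observations and rewards are Markov under $\mu$, and $L_{\mu,\pi}=0$.

Otherwise, episodes still at $+$ at time $s$ contribute equally to both values. Any other episode survives step $s$ only if it has just switched, an event of probability $1/(2(H-1))$. The chain has the same one-step marginals and expected rewards. These episodes therefore make nonnegative contributions to each value, with mean at most $1/(2(H-1))$. It follows that $L_{\mu,\pi}\le1/(H-1)$.

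**(d) Detection in one order only.** The agent sees a uniform sign $U$ and then a blank $o$. It next reaches a junction $j$ with probability $p_U$, where $p_+=1$ and $p_-=1/2$. Otherwise it reaches a dead end. Action $b$ at the junction pays $1/p_U$, and all other rewards are zero. Equations (2) and (3) give $Q^\lambda(j,b)=4/3$, $Q^\lambda(o,a)=\gamma\pi(b\mid j)$, and

$$Q^\lambda(U,a)=\gamma^2\Big[\pi(b\mid j)+\tfrac13U\lambda X(o)\big(\pi(b\mid j)-\lambda x(j,b)\big)\Big].$$

Thus $D^{0,1}_{\mu,\pi}=\tfrac13\gamma^2X(o)\max\{\pi(b\mid j)-\mu(b\mid j),0\}$. This is positive on exactly half of the fully supported pairs.

**(e) Order Check.** Draw independent uniform signs $U,V$. The agent sees red and blue in an order given by $U$, then pink and cyan in an order given by $V$, and then a junction. There UP pays $UV$ and DOWN pays $-UV$. Earlier actions have no effect, and the colours carry no time stamps. We have $J^\star=\gamma^4$ and $J_\Pi=0$.

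We check that the zero table satisfies (1), with starting times weighted by discounted occupancy as in Anonymous (2026). From pink, cyan or the junction, $U$ is uniform and independent of $V$ and of the later actions. The expected weighted reward is therefore zero. From red or blue, the trace passes through both pink and cyan. Their expected weight $\lambda^2X(\text{pink})X(\text{cyan})$ does not depend on their order, so averaging over $V$ again gives zero.

For $\gamma<1$ and a fixed starting law, the Retrace operator has a unique fixed point (Anonymous, 2026, Theorem 1). Hence every Retrace value is zero. □
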